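# How many snapshots determine a Wasserstein gradient flow? Sharp thresholds for the self-test loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-test loss function of Gao, Lang and Lu estimates the diffusion rate, the external potential and the even interaction potential of a Wasserstein gradient flow on $\mathbb R^d$ from $L$ input-output pairs. This problem is known to be ill-posed. We determine how far the choice of data can reduce the ill-posedness, when the inputs are compactly supported $C^1$ probability densities and the parameters obey a fixed finite smoothness bound. For $L\le d$, the parameters are never identifiable. For $d+1\le L\le 2^{d-1}$, stability is at best logarithmic for every choice of inputs, and explicit inputs attain the optimal logarithmic rate. For $L\ge 2^{d-1}+1$, explicit inputs give Hölder stability. When only the interaction potential is unknown, the threshold for Hölder stability is exactly $2^{d-1}$.

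**Keywords:** inverse problem; self-test loss; gradient flow; identifiability; exponential instability

## 1 Introduction

Estimating the free energy of a gradient flow from observed densities is a basic problem in data-driven modeling. Gao, Lang and Lu [GLL] turn it into the minimization of a quadratic *self-test loss function*, which can be evaluated in high dimension and does not require radial potentials. They show that the diffusion rate and the external potential are each well-posed unknowns, while the interaction potential and the joint problem are ill-posed [GLL, Section 4].

However, ill-posedness alone does not tell us the attainable accuracy. In deconvolution, one expects logarithmic rates from very smooth kernels and polynomial rates from suitably rough ones. Here the kernels are the observed densities, so one might hope that a few rough densities give polynomial rates.

We show that this hope fails in high dimension. A density with support $K$ reveals forces only on $K$, but these forces depend on the interaction potential on $K-K$, a set at least $2^d$ times larger. This mismatch is compatible with uniqueness, but it rules out Hölder stability. We find the exact number of snapshots needed for each property in the joint problem.

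### 1.1 Problem settings and main results

For $\phi=(h,V,\Phi)$ with $\Phi$ even, let
$$R_\phi[u]=-\nabla\cdot(u\nabla v_\phi[u]),\qquad v_\phi[u]=h'(u)+V+\Phi*u .$$
The gradient flow is $\partial_tu=-R_\phi[u]$, with the diffusion constant absorbed into $h$.

A **design** is a list of probability densities $u_1,\dots,u_L\in C_c^1(\mathbb R^d)$, called snapshots, with supports $K_l$. As in [GLL, Assumption 4.1], the data are the pairs $(u_l,f_l)$ with $f_l=R_{\phi_*}[u_l]$. The self-test loss is
$$\mathcal E(\phi)=Q(\phi)-2\sum_l\langle f_l,v_\phi[u_l]\rangle,\qquad Q(\phi)=\sum_l\int u_l|\nabla v_\phi[u_l]|^2dx,$$
so that $\mathcal E(\phi)-\mathcal E(\phi_*)=Q(\phi-\phi_*)$.

We measure errors in the data-adaptive norm of [GLL],
$$\|\phi\|_\rho^2=\|h''\|^2_{L^2(\rho_1)}+\|\nabla V\|^2_{L^2(\rho_2)}+\|\nabla\Phi\|^2_{L^2(\rho_3)} .$$
Here $\|h''\|^2_{L^2(\rho_1)}=\sum_l\int h''(u_l)^2u_l|\nabla u_l|^2dx$. The other two exploration measures have densities
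$$\dot\rho_2=\sum_lu_l,\qquad \dot\rho_3=\frac1L\sum_lu_l*\check u_l,\qquad\text{where }\check u(x)=u(-x).$$

Fix an integer $s>d/2+2$. Let $\mathcal H_s$ consist of the parameters with $\Phi$ even and
$$\|h''\|_{C^1_b([0,\infty))}\le1,\qquad \|\nabla V\|_{H^s(\mathbb R^d)}\le 1,\qquad\|\nabla\Phi\|_{H^s(\mathbb R^d)}\le1 .$$
The **modulus of stability** of a design is
$$\omega(\varepsilon)=\sup\{\|\phi\|_\rho:\ \phi\in\mathcal H_s,\ Q(\phi)\le\varepsilon^2\}.$$
Let $\omega_0(\varepsilon)$ be the same supremum restricted to $\phi=(0,0,\Phi)$. It governs the problem in which $h$ and $V$ are known.

Below, $0<\varepsilon\le1/2$, and the positive constants $c,C,\theta$ may depend on $d$, $s$ and the design.

**Theorem 1.1 (Joint estimation).**

- (a) If $L\le d$, every design has $\omega(0)>0$. That is, the parameters are not identifiable.
- (b) If $d+1\le L\le2^{d-1}$, every design has $\omega(\varepsilon)\ge c|\log\varepsilon|^{-s}$, and some design has $\omega(\varepsilon)\le C|\log\varepsilon|^{-s}$.
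- (c) If $L\ge2^{d-1}+1$, some design has $\omega(\varepsilon)\le C\varepsilon^\theta$.

For example, when $d=10$, identifiability takes 11 snapshots and Hölder stability takes 513. Between 11 and 512 snapshots, the best possible rate does not change.

**Theorem 1.2 (Estimating the interaction potential).**

- (a) If $L<2^{d-1}$, every design has $\omega_0(\varepsilon)\ge c|\log\varepsilon|^{-s}$. If also $L\ge3$, some design has $\omega_0(\varepsilon)\le C|\log\varepsilon|^{-s}$.
- (b) If $L\ge2^{d-1}$, some design has $\omega_0(\varepsilon)\le C\varepsilon^\theta$.

For densities that are spread over their supports, the instability is not confined to poorly explored regions.

**Proposition 1.3.** Suppose that $u_l\le M/\max_j|K_j|$ for all $l$. Let $A$ be a measurable set with
$$\rho_3(A)>\sqrt{2LM}\,(16/27)^{d/4}.$$
Then the bound $\omega_0(\varepsilon)\ge c|\log\varepsilon|^{-s}$ holds even when the error is measured in $L^2(A,\rho_3)$, with $c$ depending also on $A$.

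**Scope of the results.**

- The lower bounds hold for every design, including snapshots taken along a trajectory. With noisy outputs, they apply to every estimator (Corollary 5.1).
- The upper bounds use explicit designs that do not depend on $s$ or $\phi_*$. They are prepared states, and we do not claim that they lie on one trajectory.
- The joint designs are $C^1$ but not $C^2$. Their roughness is used to separate $h$ from the potentials.

### 1.2 Related work

**Self-test loss and identifiability.** The ill-posedness results in [GLL] extend the analysis of radial kernels in [LL]. They rest on a compact Hessian and a null vector, and give no rates. The works [WL, W+] prove error bounds for self-test estimators with finitely many parameters, and [W+] also optimizes the excitation. The confounding of quadratic potentials used in Theorem 1.1(a) is familiar from linear mean-field models; see, e.g., [NPK].

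**Rates for interaction potentials.** On the torus, one solution with a suitably rough initial density gives polynomial rates in every dimension [NPR]. For stationary models on the line, logarithmic lower bounds arise from the smoothness of the invariant density [BPP], and polynomial rates are possible in less smooth models [A+]. Our lower bound is of a different kind, since no choice of rough compactly supported densities removes it. To our knowledge, the thresholds $2^{d-1}$ and $2^{d-1}+1$ and the optimal rate below them are new.

**Local deconvolution and instability.** Uniqueness from a few local averages is the subject of the two-circles and three-squares theorems [BG, GHW], which suggested the designs in Section 4. The lower bound uses the dimension count behind Landau's density theorem [La] and the self-truncating sampling series of [HT]. General instability mechanisms are discussed in [KRS]. Logarithmic continuation for waves goes back to John [J]; see [FO] for estimates up to the maximal domain. We prove the special case we need by the classical sideways energy method.

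Section 2 proves the lower bounds. Sections 3 and 4 construct the optimal designs, and Section 5 treats noisy outputs. Three auxiliary lemmas are proved in Appendix A.

**Notation.** We write $|A|$ for Lebesgue measure, $B$ for the closed unit ball, and $K^\eta$ for the closed $\eta$-neighborhood of $K$ in the maximum norm. Fourier transforms use the kernel $e^{-ix\cdot\xi}$.

## 2 Few snapshots: exponentially ill-posed

We first construct potentials that are almost invisible to the data. Let $\mathcal T_n$ be the space of real $1$-periodic trigonometric polynomials on $\mathbb R^d$ of degree at most $n$ in each variable. The proofs of the next two lemmas are postponed to Appendix A.

**Lemma 2.1.** Let $K$ be compact, $0<\eta<1$ and $N=\lceil2(1+\eta)n\rceil$. If $p\in\mathcal T_n$ vanishes on $K^\eta\cap N^{-1}\mathbb Z^d$, then
$$\sup_K(|\nabla p|+|\nabla^2p|)\le Ce^{-cn}\|p\|_\infty,$$
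where $c,C>0$ depend only on $d$ and $\eta$.

**Lemma 2.2.** Every design satisfies $|\{\dot\rho_3>0\}|\ge2^d\max_l|K_l|$.

**Proposition 2.3.** Let $K_1,\dots,K_J$ be compact, and let $w_1,\dots,w_J\in L^1$ be real and compactly supported. Let $A$ be bounded and measurable with $|A|>2\sum_j|K_j|$. Then, for all large $n$, there is an even $\Phi_n\in C_c^\infty$ such that
$$\|\nabla\Phi_n\|_{L^2(A)}\ge c,\qquad\|\nabla\Phi_n\|_{H^s}\le Cn^s,$$
$$\sup_{K_j}\big(|\nabla\Phi_n*w_j|+|\nabla^2\Phi_n*w_j|\big)\le Ce^{-cn}\qquad(1\le j\le J),$$
with $c,C>0$ independent of $n$.

**Proof.** After a dilation, the sets $A$, $K_j$ and $\operatorname{supp}w_j$ lie in $[-\frac18,\frac18]^d$. Since the $K_j$ are compact, we can fix $\eta\in(0,1)$ with
$$\gamma:=|A|-2(1+\eta)^d\sum_j|K_j^{2\eta}|>0 .$$

Let $\mathcal V\subset\mathcal T_n$ consist of the even polynomials of mean zero, with the inner product $\int_{[-1/2,1/2]^d}\nabla p\cdot\nabla q$. Its dimension is $D=((2n+1)^d-1)/2$. An orthonormal basis is
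$$e_k=\frac{\sqrt2\cos(2\pi k\cdot x)}{2\pi|k|},$$
with one $k$ taken from each nonzero pair $\pm k$ in $\{-n,\dots,n\}^d$.

The quadratic form $q_A(p)=\int_A|\nabla p|^2$ satisfies $0\le q_A(p)\le\|p\|^2_{\mathcal V}$. Also $q_A(e_k)=|A|-\int_A\cos(4\pi k\cdot x)dx$. The Riemann–Lebesgue lemma therefore gives
$$\operatorname{tr}q_A=D(|A|+o(1)).$$

With $N$ as in Lemma 2.1, let $\mathcal Z$ consist of the $p\in\mathcal V$ such that $p*w_j$ vanishes on $K_j^\eta\cap N^{-1}\mathbb Z^d$ for every $j$. For large $n$, the cubes of side $1/N$ centered at these grid points lie in $K_j^{2\eta}$. Hence
$$\operatorname{codim}\mathcal Z\le N^d\sum_j|K_j^{2\eta}|=D(|A|-\gamma+o(1)).$$
The trace of $q_A$ on $\mathcal Z^\perp$ is at most this codimension. So its trace on $\mathcal Z$ is at least $\gamma D/2$ for large $n$, and some unit vector $p\in\mathcal Z$ has $q_A(p)\ge\gamma/2$.

By Cauchy–Schwarz, $\|p\|_\infty\le Cn^{d/2}$. Lemma 2.1 applies to $p*w_j\in\mathcal T_n$, so its first and second derivatives are exponentially small on $K_j$.

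Finally, set $\Phi_n=\chi p$, where $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ is fixed, even, and equal to $1$ on $[-\frac14,\frac14]^d$. The cutoff changes neither $\nabla p$ on $A$ nor the derivatives of $p*w_j$ on $K_j$. The $H^s$ bound follows from Parseval's identity and the Leibniz rule. ∎

**Proof of the lower bounds in Theorems 1.1(b) and 1.2(a).** Let $J<2^{d-1}$. By Lemma 2.2, the set $A=\{\dot\rho_3>t\}$ has $|A|>2J\max_l|K_l|$ for some $t>0$. We apply Proposition 2.3 in two ways.

- For Theorem 1.2, take $J=L$, the pairs $(K_l,u_l)$, and $\phi_n=(0,0,\Phi_n)$.
- For Theorem 1.1, take $J=L-1$, the pairs $(K_l,u_l-u_1)$ for $l\ge2$, and $\phi_n=(0,-\Phi_n*u_1,\Phi_n)$. Then $v_{\phi_n}[u_l]=\Phi_n*(u_l-u_1)$ for every $l$.

In both cases, $\psi_n=c_0n^{-s}\phi_n$ belongs to $\mathcal H_s$ for a small fixed $c_0>0$, and
$$\|\psi_n\|_\rho\ge cn^{-s},\qquad Q(\psi_n)+\sum_l\|R_{\psi_n}[u_l]\|_{L^2}^2\le Ce^{-cn}.\tag{2.1}$$
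The last bound uses $R_\psi[u]=-\nabla u\cdot\nabla v_\psi[u]-u\Delta v_\psi[u]$. Taking $n=\lceil C'|\log\varepsilon|\rceil$ with $C'$ large completes the proof. ∎

**Proof of Proposition 1.3.** The sharp Young inequality [B] states, for these exponents, that $\|f*g\|_2\le(16/27)^{d/4}\|f\|_{4/3}\|g\|_{4/3}$. Also $\|u_l\|_{4/3}^2\le\|u_l\|_\infty^{1/2}$. With $A'=A\cap\{\dot\rho_3>0\}$, we obtain
$$\rho_3(A)\le|A'|^{1/2}\|\dot\rho_3\|_2\le(16/27)^{d/4}\Big(\frac{M|A'|}{\max_l|K_l|}\Big)^{1/2}.$$
The hypothesis gives $|A'|>2\sum_l|K_l|$. The preceding proof then applies to $A\cap\{\dot\rho_3>t\}$ for small $t>0$. ∎

**Proof of Theorem 1.1(a).** Let $m_l=\int xu_l\,dx$. Since $L\le d$, some unit vector $e$ is orthogonal to every $m_l-m_1$. Choose an even $\Phi\in C_c^\infty$ equal to $(e\cdot x)^2/2$ near all the sets $K_l-K_j$, and put $\phi=(0,-\Phi*u_1,\Phi)$. On $K_l$,
$$\nabla v_\phi[u_l]=-\big(e\cdot(m_l-m_1)\big)e=0 .$$
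Thus $Q(\phi)=0$. On the other hand, $\|\phi\|_\rho>0$ because $\rho_3$ has a density. A small multiple of $\phi$ lies in $\mathcal H_s$. ∎

## 3 Designs on the cube: Hölder stable

In this section and the next, $\phi\in\mathcal H_s$ and $Q(\phi)\le\varepsilon^2$. It suffices to construct each design with the least stated $L$. Indeed, repeating a snapshot does not decrease $Q$ and changes $\|\cdot\|_\rho$ by a bounded factor.

We use two conventions, in which all constants are independent of $\phi$ and $\varepsilon$.

- A number is **small** if its absolute value is at most $C\varepsilon^\theta$ for some $C,\theta>0$. A function is small on a set if its supremum norm there is small.
- A function is **regular** if its $C^{0,1/4}$ norm is at most $C$.

We write $F$ for any component of $\nabla\Phi$. It is odd. Since $s\ge d/2+5/2$, we have
$$\int(1+|\xi|)^{9/4}|\widehat F(\xi)|\,d\xi\le C,\tag{3.1}$$
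so $F$ and its derivatives of order at most two are regular. The same holds for $\nabla V$.

### 3.1 Two tools

**Lemma 3.1.** Let $K\subset\mathbb R^m$ be a fixed convex body and let $g$ be regular on $K$. Then $g$ is small on $K$ in either of these cases:

- (i) $\int_K\operatorname{dist}(x,\partial K)^a|g|^2dx$ is small for a fixed $a\ge0$;
- (ii) $g=P(\partial)G$ in distributions in the interior of $K$, where $P$ is a fixed polynomial and $G$ is small on $K$.

**Proof.** Suppose $K$ contains the ball with center $x_0$ and radius $r_0$. For $x\in K$ and $0<r\le1$, it then contains the ball with center $(1-r)x+rx_0$ and radius $rr_0$. Rescale a fixed smooth probability density to a density $\zeta$ on the concentric ball of half that radius. Then
$$|g(x)|\le Cr^{1/4}+\Big|\int g\zeta\Big|.$$
The last term is at most $Cr^{-b}\varepsilon^\theta$ for a fixed $b$, by Cauchy–Schwarz in case (i) and integration by parts in case (ii). Take $r$ to be a sufficiently small positive power of $\varepsilon$. ∎

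The second tool is a family of kernels that differentiation reduces to point masses. Let $\kappa_n$ be the probability density proportional to $\cos^n(\pi t/2)\mathbf 1_{[-1,1]}(t)$. Direct differentiation shows that $(1+4\pi^{-2}n^{-2}\partial_t^2)\kappa_n$ equals $\kappa_{n-2}$ for $n\ge2$, and equals $\frac12(\delta_1+\delta_{-1})$ for $n=1$. Hence there are polynomials $P_n$ with
$$P_n(\partial_t^2)\kappa_n=\begin{cases}\frac12(\delta_1+\delta_{-1}),&n\text{ odd},\\[2pt] \frac12\mathbf 1_{[-1,1]},&n\text{ even}.\end{cases}\tag{3.2}$$

### 3.2 Estimating the interaction potential

Let $K=[-1,1]^d$, $a=\kappa_5$ and $b(t)=\sin(\pi t/2)\kappa_5(t)$. For $S\subset\{1,\dots,d\}$ and $\sigma\in\{\pm1\}^d$, put
$$b_S(x)=\prod_{i\in S}b(x_i)\prod_{i\notin S}a(x_i),\qquad\sigma^S=\prod_{i\in S}\sigma_i,\qquad F_S(x)=\sum_\sigma\sigma^SF(x-\sigma).$$

The function $b$ is a nonzero multiple of $\kappa_6'$. By (3.2), $P_6(\partial_t^2)b$ is a nonzero multiple of $\delta_1-\delta_{-1}$. Taking tensor products gives polynomials $P_S$ with $P_S(\partial)b_S=\sum_\sigma\sigma^S\delta_\sigma$. We obtain the local inversion formula
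$$F_S=P_S(\partial)(F*b_S),\qquad F(x-\sigma)=2^{-d}\sum_S\sigma^SF_S(x).\tag{3.3}$$

**Proof of Theorem 1.2(b).** Define the probability densities
$$u_\sigma(x)=\prod_i\big(a(x_i)+\sigma_ib(x_i)\big)=\sum_S\sigma^Sb_S(x).$$
The design consists of the $2^{d-1}$ densities with $\sigma_1=1$. They belong to $C^4_c$ and have support $K$. Since $1\pm\sin t\ge\frac12\cos^2t$, they satisfy $u_\sigma\ge c\operatorname{dist}(\cdot,\partial K)^{7d}$ on $K$. By Lemma 3.1(i), $F*u_\sigma$ is small on $K$ whenever $\sigma_1=1$.

Since $F$ is odd and $u_{-\sigma}=\check u_\sigma$, we have $F*u_{-\sigma}(x)=-F*u_\sigma(-x)$. Thus $F*u_\sigma$ is small on $K$ for all $\sigma$. So is every $F*b_S$, because $b_S=2^{-d}\sum_\sigma\sigma^Su_\sigma$.

By (3.3) and Lemma 3.1(ii), $F$ is small on each cube $K-\sigma$. These cubes cover $2K=\operatorname{supp}\rho_3$. ∎

**Remark 3.2.** If $\Phi$ is even in each coordinate separately, reflections produce all the functions $\nabla\Phi*u_\sigma$ from one of them. A single snapshot then gives Hölder stability. In particular, the exponential threshold does not occur for radial potentials.

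### 3.3 Separating the diffusion rate and the external potential

The next construction serves both joint designs. Take either $K=[-1,1]^d$ with $\beta=\prod_i(1-x_i^2)_+^2$, or $K=B$ with $\beta=(1-|x|^2)_+^2$. In both cases $\beta\in C^{1,1}(\mathbb R^d)$, and $\beta\ge\operatorname{dist}(\cdot,\partial K)^{2d}$ on $K$.

Consider the Weierstrass function and its primitive,
$$T(t)=\sum_{j\ge0}10^{-j}\cos(2\pi100^jt),\qquad W(t)=\int_0^tT .$$
Termwise estimates show that $T$ is regular and $|W|\le1$. On every interval $I$ of length $r=100^{-j}$,
$$\operatorname{osc}_IT\ge\sqrt r/7.\tag{3.4}$$
To see this, consider $r^{-1}\int_IT(t)\cos(2\pi t/r)dt$, which is at most $\operatorname{osc}_IT$. The term of index $j$ contributes $\sqrt r/2$, and later terms contribute zero. The sum of the earlier terms has Lipschitz constant at most $2\pi10^j/9$, so it contributes at most $\pi\sqrt r/9$ in absolute value. Finally, $\frac12-\frac\pi9>\frac17$.

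Given $w_1,\dots,w_J\in C^2(\mathbb R^d)$ with $\int w_l=0$ and $|w_l|\le C\beta$, define $J+1$ snapshots by
$$u_0=Z^{-1}\beta(x)(2+W(x_1)),\qquad u_l=u_0+\eta w_l\quad(1\le l\le J).\tag{3.5}$$
Here $Z$ normalizes $u_0$, and $\eta>0$ is fixed so that $u_l\ge c\beta$ for all $l$.

**Proposition 3.3.** For the design (3.5), every $F*w_l$ is small on $K$, and
$$\|\phi\|_\rho\le C\varepsilon^\theta+C\|\nabla\Phi\|_{L^2(2K)}.$$

**Proof.** The field $G_l=h''(u_l)\nabla u_l+\nabla V+\nabla\Phi*u_l$ is regular. By Lemma 3.1(i), $|G_l|\le C\tau$ on $K$, where $\tau=\varepsilon^\theta$ for some $\theta>0$. Its first component has the form
$$g_l(x)T(x_1)+H_l(x),\qquad g_l=Z^{-1}\beta\,h''(u_l),$$
where $g_l$ and $H_l$ have Lipschitz constants at most $C$.

Fix $x\in K$ and choose $r=100^{-j}$ comparable to $\tau$. The body $K$ contains the ball of radius $r$ about $(1-r)x$. Hence it contains a segment of length $r$, parallel to the first axis and within distance $Cr$ of $x$. For $y$ on this segment,
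$$|g_l(x)T(y_1)+H_l(x)|\le C(\tau+r).$$
By (3.4), $|g_l(x)|\le C\sqrt\tau$. Lemma 3.1(i) now shows that $h''(u_l)$ is small on $K$.

Consequently $\|h''\|_{L^2(\rho_1)}$ is small, and $\nabla V+\nabla\Phi*u_l$ is small on $K$ for $0\le l\le J$. Subtracting the case $l=0$ proves the first assertion.

For the second, Minkowski's inequality gives $\|\nabla\Phi*u_0\|_{L^2(K)}\le\|\nabla\Phi\|_{L^2(2K)}$. This bounds $\|\nabla V\|_{L^2(K)}$ up to a small term. The densities $\dot\rho_2$ and $\dot\rho_3$ are bounded and supported in $K$ and $2K$, respectively, so the estimate follows. ∎

### 3.4 Joint estimation

Differences of probability densities have integral zero, so $b_\varnothing$ cannot be used in (3.5). We replace it by its Laplacian. The resulting ambiguity is a periodic harmonic function, which must be constant.

**Proof of Theorem 1.1(c).** Let $K=[-1,1]^d$. There are $2^{d-1}$ odd functions $b_S$, namely those with $|S|$ odd. There are also $2^{d-1}$ even ones, among which we replace $b_\varnothing$ by $\Delta b_\varnothing$. Pair the two lists arbitrarily, and let $w_1,\dots,w_{2^{d-1}}$ be the sums of the pairs.

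The functions $a$ and $b$ vanish to order five at $\pm1$, and $\int b=0$. So the $w_l$ are admissible in (3.5), and we obtain $2^{d-1}+1$ snapshots.

By Proposition 3.3, the even and odd parts of each $F*w_l$ are small on $K$. By (3.3) and Lemma 3.1(ii), the functions $F_S$ for $S\ne\varnothing$ and the function $\Delta F_\varnothing$ are small on $K$. Put $\bar F=2^{-d}F_\varnothing$. Then $F(\cdot-\sigma)-\bar F$ is small on $K$ for every $\sigma$. So is its gradient, by Lemma 3.1(ii).

Let $x\in K$ have $x_i=1$, and let $x'$ be the point obtained by changing this coordinate to $-1$. Choose $\sigma$ with $\sigma_i=1$, and define $\sigma'$ in the same way. Since $x-\sigma=x'-\sigma'$, both $\bar F(x)-\bar F(x')$ and $\nabla\bar F(x)-\nabla\bar F(x')$ are uniformly small. Green's identity reads
$$\int_K|\nabla\bar F|^2=-\int_K\bar F\Delta\bar F+\sum_i\int_{K\cap\{x_i=1\}}\big[(\bar F\partial_i\bar F)(x)-(\bar F\partial_i\bar F)(x')\big]dS .$$
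The right side is small because $\bar F$ and $\nabla\bar F$ are bounded. By Lemma 3.1(i), $\nabla\bar F$ is small on $K$.

Since $\bar F$ is odd, $\bar F(0)=0$. Hence $\bar F$ is small on $K$, and $F$ is small on $2K$. Proposition 3.3 completes the proof. ∎

## 4 Designs on the ball: the optimal logarithmic rate

The remaining upper bounds concern only $d\ge3$, which we now assume. We choose kernels whose convolutions with $F$ give values of a solution of the wave equation. The following lemma is proved in Appendix A.

**Lemma 4.1.** For $n\ge d+4$, there is a radial probability density $k_n\in C^4_c(\mathbb R^d)$ with $\widehat k_n(\xi)=\widehat\kappa_n(|\xi|)$. It is bounded above and below by positive multiples of $(1-|x|^2)_+^{\,n-(d-1)/2}$.

Fix an odd $n\ge d+4$ and set
$$p_1(x)=2^dk_n(2x),\qquad p_2(x)=2^dk_{n+1}(2x),\qquad p_3(x)=k_n(x).$$

**Proposition 4.2.** If $F*p_1$, $F*p_2$ and $F*p_3$ are small on $B$, then $\|F\|_{L^2(2B)}\le C|\log\varepsilon|^{-s}$.

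**Proof.** Let $U(\cdot,t)=\cos(t\sqrt{-\Delta})F$. It solves the wave equation and is even in $t$. By (3.1), its space-time derivatives of order at most two are regular.

*Step 1: smallness on a cylinder.* Taking Fourier transforms in (3.2) gives
$$U(\cdot,\tfrac12)=P_n(\Delta/4)(F*p_1),\qquad U_t(\cdot,\tfrac12)=\tfrac12\Delta P_{n+1}(\Delta/4)(F*p_2),$$
$$U(\cdot,1)=P_n(\Delta)(F*p_3).$$
By Lemma 3.1(ii), these three functions and their gradients are small on $B$.

The local energy inequality makes $\nabla_{x,t}U$ small in $L^2$ on the double cone $|x|+|t-\frac12|\le1$. By Lemma 3.1(i) and integration in $t$, the function $U$ is small there. By evenness, $U$ is small for $|x|\le\frac12$, $|t|\le1$.

The wave $U(x,t+1)+U(x,t-1)$ has Cauchy data $(2U(\cdot,1),0)$ at $t=0$. The same argument shows that it is small for $|x|+|t|\le1$. For $|x|\le\frac12$ and $0\le t\le\frac12$, its second term is already known to be small, so its first term is small too.

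Using evenness and Lemma 3.1(ii), we conclude that, with $\tau=\varepsilon^\theta$ for some $\theta>0$,
$$|U|+|\nabla_{x,t}U|\le C\tau\qquad\text{for }|x|\le\tfrac12,\ |t|\le\tfrac32.\tag{4.1}$$

*Step 2: low angular frequencies.* For $m\ge1$, let $\Pi_m$ be the projection onto spherical harmonics of degree at most $m$. Set $Y(r,t)=r^{(d-1)/2}\Pi_mU(r\,\cdot,t)$, and let $\|\cdot\|$ denote the norm of $L^2(\mathbb S^{d-1})$. In polar coordinates, the wave equation becomes
$$Y_{rr}-Y_{tt}=r^{-2}\Big(-\Delta_{\mathbb S}+\frac{(d-1)(d-3)}4\Big)Y .$$
For $r\ge\frac12$, the right side has norm at most $Cm^2\|Y\|$. For $\frac12\le r<2$, define
$$E(r)=\int_{r-2}^{2-r}\big(\|Y_r\|^2+\|Y_t\|^2+m^2\|Y\|^2\big)dt .$$
Differentiate and integrate by parts in $t$. The endpoint contributions are $-\|Y_r\mp Y_t\|^2-m^2\|Y\|^2\le0$. Therefore
$$E'(r)\le2\int_{r-2}^{2-r}\langle Y_r,\,Y_{rr}-Y_{tt}+m^2Y\rangle\,dt\le CmE(r).$$
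By (4.1), $E(\frac12)\le Cm^2\tau^2$, and hence $E(r)\le Ce^{Cm}\tau^2$.

The one-dimensional Sobolev inequality gives $\|Y(r,0)\|^2\le CE(r)/(2-r)$, which we use for $\frac12\le r\le2-\tau$. For $2-\tau<r<2$, we use $\|Y(r,0)\|\le C$. On $\frac12B$, we use (4.1) directly. Together, these bounds give
$$\|\Pi_mF\|^2_{L^2(2B)}\le Ce^{Cm}\tau .$$

*Step 3: high angular frequencies.* The rotation fields $X_{ij}=x_i\partial_j-x_j\partial_i$ are skew-adjoint on $L^2(2B)$ and commute with $\Delta_{\mathbb S}=\sum_{i<j}X_{ij}^2$. Summing over all $s$-tuples of these fields, we get
$$m^{2s}\|F-\Pi_mF\|^2_{L^2(2B)}\le\|(-\Delta_{\mathbb S})^{s/2}F\|^2_{L^2(2B)}=\sum\|X_{i_1j_1}\cdots X_{i_sj_s}F\|^2_{L^2(2B)}\le C .$$
Thus $\|F\|^2_{L^2(2B)}\le C(e^{Cm}\varepsilon^\theta+m^{-2s})$. Take $m=\lceil c|\log\varepsilon|\rceil$ with $c>0$ sufficiently small. ∎

**Proof of the upper bound in Theorem 1.2(a).** Use the three snapshots $p_3$, $\frac12(p_1+p_3)$ and $\frac12(p_2+p_3)$. Each has support $B$ and is at least $p_3/2$. By Lemma 3.1(i), their convolutions with $F$ are small on $B$. Hence each $F*p_i$ is small on $B$, and Proposition 4.2 applies. The density $\dot\rho_3$ is bounded and supported in $2B$, so the result follows. ∎

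**Proof of the upper bound in Theorem 1.1(b).** Use (3.5) with $K=B$, $J=d$ and
$$w_1=\partial_1p_1+(p_2-p_1),\qquad w_2=\partial_2p_1+(p_3-p_1),\qquad w_i=\partial_ip_1\quad(3\le i\le d).$$
By Proposition 3.3, the even and odd parts of each $F*w_i$ are small on $B$. That is, $\nabla(F*p_1)$, $F*(p_2-p_1)$ and $F*(p_3-p_1)$ are small on $B$.

The odd function $F*p_1$ vanishes at the origin, so all three functions $F*p_i$ are small on $B$. Propositions 4.2 and 3.3 give the result. ∎

## 5 Application to noisy outputs

The next corollary shows that the logarithmic rate is intrinsic to the data, and that the self-test loss attains it on the designs of Section 4.

Suppose that the inputs are known exactly and $\phi_*\in\mathcal H_s$. We observe $f_l+e_l$ on a fixed ball containing all the $K_l$, where $\|e_l\|_{L^2}\le\varepsilon$. Since $\langle f_l,1\rangle=0$, we may subtract the observed mean and assume $\int e_l=0$.

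**Corollary 5.1.**

- (a) If $\widehat\phi$ minimizes the noisy self-test loss over $\mathcal H_s$ to within $\varepsilon$, then $\|\widehat\phi-\phi_*\|_\rho\le2\omega(C\sqrt\varepsilon)$. As $\varepsilon\to0$, this is $O(|\log\varepsilon|^{-s})$ for the design of Theorem 1.1(b), and $O(\varepsilon^{\theta/2})$ for that of Theorem 1.1(c).
- (b) For any design with $L\le2^{d-1}$, every estimator has worst-case error at least $c|\log\varepsilon|^{-s}$. The same bound holds for the worst-case expected error when the $e_l$ are independent Gaussian white noises of level $\varepsilon$.

**Proof.** (a) Let $\psi=\widehat\phi-\phi_*$. Comparing the noisy losses at $\widehat\phi$ and $\phi_*$ gives
$$Q(\psi)\le\varepsilon+2\sum_l\langle e_l,v_\psi[u_l]\rangle\le C\varepsilon,$$
because $e_l$ has mean zero and $\nabla v_\psi[u_l]$ is bounded. Since $\psi/2\in\mathcal H_s$, the claim follows.

(b) The construction of (2.1) applies to every $L\le2^{d-1}$. Choose $n\le C|\log\varepsilon|$ so that $\sum_l\|R_{\psi_n}[u_l]\|_{L^2}^2\le\varepsilon^2$. The zero observation is then compatible with both $0$ and $\psi_n$, whose distance is at least $c|\log\varepsilon|^{-s}$. Under white noise, the two laws have Kullback–Leibler divergence at most $1/2$, and Le Cam's two-point inequality gives the same order. ∎

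## 6 Conclusion

For compactly supported $C^1$ snapshots and parameters in $\mathcal H_s$, the joint problem of [GLL] has two exact thresholds: $d+1$ snapshots for identifiability and $2^{d-1}+1$ for Hölder stability. Between them, the best modulus is of order $|\log\varepsilon|^{-s}$, and no other estimator improves this rate under output noise.

We have not optimized the Hölder exponent. When only $\Phi$ is unknown and $L<2^{d-1}$, we have not decided whether one or two snapshots can attain the logarithmic lower bound. Continuous-time data and densities of unbounded support are outside the scope of these results.

## Appendix A. Proofs of the auxiliary lemmas

**Proof of Lemma 2.1.** Write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $q=\lfloor\eta^2n\rfloor$. Bernstein's inequality gives $\|\nabla^jp\|_\infty\le Cn^j\|p\|_\infty$ for $j\le3$, so we may assume $q\ge2$. Fix $x\in K^{\eta/2}$ and set
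$$g(y)=p(y)\prod_i\operatorname{sinc}^q\big(2(y_i-x_i)/\eta\big).$$
Since $n+q/\eta\le N/2$, the Fourier transform of $g$ is supported in $[-\pi N,\pi N]^d$. The sampling theorem gives
$$p(x)=g(x)=\sum_{y\in N^{-1}\mathbb Z^d}g(y)\prod_i\operatorname{sinc}\big(N(x_i-y_i)\big).$$
A nonzero term has $|y_i-x_i|>\eta/2$ for some $i$, and then $|\operatorname{sinc}(2(y_i-x_i)/\eta)|\le1/\pi$. Hence
$$|p(x)|\le\pi^{2-q}\|p\|_\infty\sum_y\prod_i\operatorname{sinc}^2\big(2(y_i-x_i)/\eta\big)\le CN^d\pi^{-q}\|p\|_\infty .$$
Finite differences of step $r\le\eta/4$ and Bernstein's inequality now give
$$\sup_K(|\nabla p|+|\nabla^2p|)\le C\big(r^{-2}N^d\pi^{-q}+rn^3\big)\|p\|_\infty .$$
Take $r=\frac\eta4\pi^{-q/3}$. ∎

**Proof of Lemma 2.2.** Fix $l$, and put $\Omega=\{u_l>0\}$, $K=\overline\Omega$ and $D=\Omega-\Omega$. Then $\dot\rho_3>0$ on $D$. Some care is needed because $\partial\Omega$ may have positive measure.

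Since $\Omega$ is open, $K-y\subset D$ for every $y\in\Omega$. The function $y\mapsto|(K-y)\setminus D|$ is continuous, so it vanishes on $K$. Integrating over $y\in K$ shows that $|K\cap(K-z)|=0$ for almost every $z\notin D$.

Let $K'\subset K$ be a nonempty compact set of Lebesgue density points of $K$. Then $|K\cap(K-z)|>0$ for every $z\in K'-K'$. The Brunn–Minkowski inequality gives
$$|D|\ge|K'-K'|\ge2^d|K'|.$$
By the Lebesgue density theorem, $|K'|$ can be taken arbitrarily close to $|K|$. ∎

**Proof of Lemma 4.1.** With $z=1-t^2$, Euler's product reads
$$\cos(\pi t/2)=z\prod_{j=3,5,\dots}(1-j^{-2}+j^{-2}z).$$
Hence $\kappa_n(t)=\sum_{i\ge n}\gamma_i(1-t^2)_+^i$, where $\gamma_i\ge0$, $\gamma_n>0$, and the power series is entire.

Let $\lambda=(d-1)/2$ and $\mu_i=\int_{\mathbb R^{d-1}}(1-|y|^2)_+^{i-\lambda}dy$. Restricting the integral to $|y|\le i^{-1/2}$ shows that $\mu_i\ge ci^{-\lambda}$. Define
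$$k_n(x)=\sum_{i\ge n}\frac{\gamma_i}{\mu_i}(1-|x|^2)_+^{i-\lambda}.$$
This is $(1-|x|^2)_+^{n-\lambda}$ times a smooth function that is positive on $B$. Since $n-\lambda\ge5$, it belongs to $C^4_c$.

By scaling, the integral of $(1-|x|^2)_+^{i-\lambda}$ over $x_2,\dots,x_d$ is $\mu_i(1-x_1^2)_+^i$. Thus the radial function $k_n$ has marginal $\kappa_n$. This gives both its total mass and its Fourier transform. ∎
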